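# Learning low-degree quantum channels beyond the Bohnenblust–Hille bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an $n$-qubit quantum channel of Pauli degree $d$ can be learned to $\ell_2$-error $\varepsilon$ with $(2d)^{O(d)}\,\mathrm{poly}(1/\varepsilon)$ queries, independently of $n$. The best published bound, which comes from a Bohnenblust–Hille inequality, is $\exp(\widetilde O(d^2+d\log(1/\varepsilon)))$. Our bound is optimal up to a factor $O(\log d)$ in the exponent. It concerns queries only, as the classical post-processing is an exhaustive search. The main tool is an entropy estimate. On $\mathrm{poly}(1/\varepsilon)$ variables, the polynomials of any fixed degree $d\ge2$ whose boundedness has a sum-of-squares proof of fixed degree have metric entropy $\varepsilon^{-4}$, up to logarithmic factors. For all bounded polynomials of degree $d$, the exponent is at least $2d$.

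## 1 Introduction

The Bohnenblust–Hille (BH) inequality [BH31] controls the $\ell_{2d/(d+1)}$-norm of the coefficients of a degree-$d$ polynomial by its supremum norm, with a constant that does not depend on the number of variables. Hence a bounded low-degree polynomial is close to a sparse one. Eskenazis and Ivanisvili turned this observation into a learning algorithm [EI22], and the non-commutative inequalities of [HCP23, VZ23] carried the method to quantum observables.

Arunachalam, Dutt, Escudero Gutiérrez and Palazuelos extended it to quantum channels [ADEP24, ADEP25]; we follow the presentation in [Esc, Chapter 6]. An $n$-qubit channel has a Pauli expansion
$$\Phi(\rho)=\sum_{\alpha,\beta\in\{0,1,2,3\}^n}\widehat\Phi(\alpha,\beta)\,\sigma_\alpha\rho\,\sigma_\beta .$$
It has degree at most $d$ if $\widehat\Phi(\alpha,\beta)=0$ whenever $|\alpha|+|\beta|>d$, where $|\alpha|$ counts the non-zero entries of $\alpha$. The $\ell_2$-distance $\|\Phi-\Psi\|_2$ is the Hilbert–Schmidt norm of the matrix $\widehat\Phi-\widehat\Psi$. These authors proved that $\|\widehat\Phi\|_{2d/(d+1)}\le C^d$, and deduced that $\Phi$ can be learned with
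$$\exp\big(\widetilde O(d^2+d\log(1/\varepsilon))\big)\tag{1.1}$$
queries. The lower bound coming from juntas is only $2^{\Omega(d)}$ [BY23].

A better BH inequality would not close this gap. The exponent $2d/(d+1)$ is optimal. Moreover, although the BH constant of the hypercube is now known to be polynomial [Iva26], the non-commutative constant is exponential, by a construction of Slote (see [DG26, Section 3.7]).

In this work we nearly close the gap. The BH inequality uses only that $\Phi$ is bounded. We use instead the identity $\sum_jK_j^\dagger K_j=\mathrm{Id}$, which is a low-degree sum-of-squares proof that each Kraus operator is bounded.

### Learning low-degree channels

The access model is that of [ADEP24]: a query applies $\Phi$ to a state chosen by the learner, possibly entangled with an ancilla. Throughout, $C$ denotes a universal constant whose value may change.

**Theorem 1.1.** *Let $d\ge1$ and $0<\varepsilon,\delta\le1/2$. Every $n$-qubit channel of degree at most $d$ can be learned to $\ell_2$-error $\varepsilon$, with probability at least $1-\delta$, using at most*
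$$\varepsilon^{-8}\big(d\log(4/\varepsilon)\big)^{Cd}\log(1/\delta)$$
*queries. In particular, $(2d)^{O(d)}\varepsilon^{-9}\log(1/\delta)$ queries suffice.*

The queries are non-adaptive and their outputs are measured one at a time. We make no claim of time efficiency.

Channels that act on $k$ qubits have degree at most $2k$, and learning them to small constant error takes $\Omega(4^k/k)$ queries [BY23, Theorem 24]. The degree-2 channel $\rho\mapsto(1-p)\rho+p\,\sigma_1\rho\sigma_1$ can be simulated with one toss of a $p$-biased coin, so it needs $\Omega(\varepsilon^{-2})$ queries. Thus, for $d\ge2$, small $\varepsilon$ and constant $\delta$, the logarithm of the optimal query complexity lies between
$$\Omega\big(d+\log(1/\varepsilon)\big)\qquad\text{and}\qquad O\big(d\log d+\log(1/\varepsilon)\big).$$

The theorem also improves the bound for unitaries in [ADEP24, Theorem 3], which is again (1.1), and it gives a guarantee in trace norm.

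**Corollary 1.2.** *A unitary of Pauli degree at most $d$ can be learned up to a global phase, to error $\varepsilon$ in the normalized Hilbert–Schmidt norm, within the query bound of Theorem 1.1 (with a larger $C$). The Choi state of a channel of degree at most $d$ and Kraus rank at most $r$ can be learned to error $\varepsilon$ in trace norm with $r^4\varepsilon^{-8}(d\log(4r/\varepsilon))^{Cd}\log(1/\delta)$ queries.*

### Polynomials bounded by sums of squares

Let $\Sigma_D$ be the cone of functions on the hypercube that are sums of squares of real polynomials of degree at most $D$. For $1\le d\le D$ we define
$$\mathcal S(n,d,D)=\{f:\{-1,1\}^n\to\mathbb R\ :\ \deg f\le d,\ \ 1+f\in\Sigma_D,\ \ 1-f\in\Sigma_D\}.$$
This is a convex symmetric set of functions bounded by $1$. The metric entropy $H(\mathcal F,\varepsilon)$ of a class $\mathcal F$ is the base-2 logarithm of the least number of sets of $L_2$-diameter at most $\varepsilon$ that cover it.

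**Theorem 1.3.** *For $1\le d\le D$ and $0<\varepsilon\le1/2$,*
$$H\big(\mathcal S(n,d,D),\varepsilon\big)\le\varepsilon^{-4}\big(D\log(4/\varepsilon)\big)^{Cd}+C^d\varepsilon^{-2}\log(2n).$$
*The exponent $4$ is optimal for all $2\le d\le D$.*

By contrast, the class of all degree-$d$ polynomials bounded by $1$ has entropy $\Omega_d(\varepsilon^{-2d})$ once $n\ge\varepsilon^{-2}$ (Proposition 3.5). So the $d\log(1/\varepsilon)$ term in (1.1) reflects the true size of the class to which the BH inequality applies. With a sum-of-squares certificate, every degree has the exponent of bilinear forms.

Quantum query algorithms produce such certificates, so we also obtain the following.

**Corollary 1.4.** *Let $0<\varepsilon,\delta\le 1/2$. The acceptance probability of any $d$-query quantum algorithm on $n$ input bits, and any of its amplitudes, can be learned to $L_2$-error $\varepsilon$ with probability at least $1-\delta$ from $\varepsilon^{-6}(d\log(4/\varepsilon))^{Cd}\log(2n/\delta)$ uniform samples.*

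In [Esc, Corollary 6.2] the exponent of $1/\varepsilon$ grows linearly with $d$, and each query must go to a different block of variables. For those algorithms and large $d$, Corollary 1.4 is better once $1/\varepsilon$ exceeds a fixed power of $d$.

### Proof ideas and related work

The proof of Theorem 1.3 compares two estimates.

1. If a class of functions on a product space contains $2^R$ well-separated functions, then on some random grid with at most $R$ points it has correlation almost $R$ with random signs (Section 2).
2. On any grid with $R$ points, the multilinear forms bounded by sums of squares have correlation at most about $R^{3/4}$ with random signs (Section 3).

The first estimate is the main new idea. Grids also underlie the higher-arity VC theory of [CT20, CM24]. What we need here is that the grid have at most $R$ points in total, whatever the number of factors.

The second estimate is a sum-of-squares lower bound for random tensors, in the line of [HKP+17, PR20]. We need it with unequal sides and with explicit dependence on the order. We obtain it from pseudo-calibration [BHK+16], together with the fact that noise brings a positive matrix-valued function close to a low-degree sum of squares. A result of the latter kind is proved in [Exp26, Theorem 3.4]; see also [KL26] and the earlier [LRS15]. We include a proof of the version we need and claim no novelty for it.

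Metric entropy was brought into low-degree learning in [EIS22]. Blekherman [Ble06] compared non-negative polynomials with sums of squares in terms of volume.

### Notation and standard facts

Norms of functions on the hypercube refer to the uniform measure. We write $s^U=\prod_{a\in U}s_a$ and $\mathrm{Inf}_i(f)=\sum_{U\ni i}|\widehat f(U)|^2$. For real $f$ of degree at most $d$ and $q\ge2$, hypercontractivity [O'D14, Theorems 9.21 and 9.22] gives
$$\|f\|_q\le(q-1)^{d/2}\|f\|_2,\qquad\|f\|_2\le e^d\|f\|_1.\tag{1.2}$$
The $L_1$-influences of $f$ sum to at most $d^2\|f\|_\infty$ [FHKL16, Theorem 3.3]. With (1.2), this yields
$$\sum_i\sqrt{\mathrm{Inf}_i(f)}\le d^2e^d\|f\|_\infty.\tag{1.3}$$
We also use Bernstein's inequality: a real univariate polynomial $p$ of degree at most $d$ satisfies $|p'(0)|\le(d/a)\max_{[-a,a]}|p|$.

## 2 Metric entropy and random grids

Let $\Omega=\Omega_1\times\dots\times\Omega_k$ be a product of finite probability spaces. A *shape* is a tuple $m=(m_1,\dots,m_k)$ of powers of two, and $|m|=m_1\cdots m_k$. A *grid* of shape $m$ is given by elements $z^i_j\in\Omega_i$, for $i\in[k]$ and $j\in[m_i]$. Its points are
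$$z_a=(z^1_{a_1},\dots,z^k_{a_k}),\qquad a\in[m_1]\times\dots\times[m_k].$$
In a *random grid*, the $z^i_j$ are independent samples. For a class $\mathcal F$ of real functions on $\Omega$, let
$$\mathrm{Rad}_m(\mathcal F)=\mathbb E_{z,s}\sup_{f\in\mathcal F}\sum_as_af(z_a),$$
where $z$ is a random grid and the $s_a$ are independent uniform signs. This section is devoted to the following result.

**Theorem 2.1.** *Let $R=2^r\ge2$. Let $\mathcal F$ consist of $2^R$ functions with $L_4$-norm at most $1$ and pairwise $L_2$-distances at least $2\gamma$. Then some shape with $|m|\le R$ satisfies*
$$\mathrm{Rad}_m(\mathcal F)\ge\frac{R\,\gamma^4}{96\,(2(r+1)^3)^k}.$$

To argue by induction on $k$ we need a version with side information. Let $X$ be a random function on $\Omega$ and let $Y$ be another random variable, both with finite range. For $b>0$, define
$$\mathrm{Err}_b(X|Y)=\min_W\mathbb E\|X-W\|_2^2 .$$
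Here $W$ runs over the random functions that are determined by $(X,Y)$ and take at most $2^b$ values for each value of $Y$. A minimizer satisfies $\mathbb E[X|Y,W]=W$. For $b<1$ the minimizer is $\mathbb E[X|Y]$.

We also define
$$\Gamma_m(X|Y)=\max\ \mathbb E\sum_as_aX(z_a).$$
The maximum is over all ways to adjoin to $(X,Y)$

- a random grid $z$ of shape $m$, independent of $(X,Y)$, and
- a uniform sign vector $s$, independent of $(Y,z)$.

The signs may depend on $X$. Taking them independent of everything shows that $\Gamma_m\ge0$. If $X$ takes values in $\mathcal F$, then $\Gamma_m(X|Y)\le\mathrm{Rad}_m(\mathcal F)$.

**Lemma 2.2.** *Let $R\ge1$ be a power of two and let $h\ge0$ be an integer. Suppose that $\mathbb E\|X\|_4^4\le1$, that $X$ takes at most $2^{2^h}$ values for each value of $Y$, and that $\mathrm{Err}_{R/2}(X|Y)\ge\eta>0$. Then*
$$\sum_{|m|\le R}\Gamma_m(X|Y)\ge\frac{R\,\eta^2}{24\,(2(h+1)^2)^k}.$$

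*Proof.* **The case $k=0$.** Here $X$ is a real random variable, and the only grid has one point. Put $\Delta=X-\mathbb E[X|Y]$. Then $\mathbb E\Delta^2\ge\eta$ and $\mathbb E\Delta^4\le16$, so Hölder's inequality gives $\mathbb E|\Delta|\ge\eta^{3/2}/4$.

Let $M$ be a median of $X$ given $Y$. Let $s$ be the sign of $X-M$, with ties broken at random so that $s$ is uniform given $Y$. Then
$$\mathbb E\,sX=\mathbb E|X-M|\ge\tfrac12\mathbb E|\Delta|\ge\eta^{3/2}/8 .$$
It remains to check that $R\sqrt\eta\le3$. For $R\le2$ this follows from $\eta\le1$. For $R\ge4$, put $B=2^{R/4}$, cut $[-B,B]$ into $2^{R/2}$ equal intervals, and round $X$ to the nearest midpoint. This gives
$$\eta\le B^22^{-R}+\mathbb E[X^2\mathbf 1_{|X|>B}]\le2^{1-R/2},$$
and $R\,2^{1/2-R/4}\le3$ for every power of two $R\ge4$.

**Encoding random slices.** Now let $k\ge1$ and put $\eta'=\eta/(h+1)$. Let $w_1,w_2,\dots$ be independent samples from $\Omega_1$, independent of $(X,Y)$, and let $X_j=X(w_j,\cdot)$. We construct deterministic numbers $b_j\in\{1,2,4,\dots,2^h\}$ and minimizers $W_j$ for $\mathrm{Err}_{b_j}(X_j|Y_j)$, where
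$$Y_j=(Y,w_1,W_1,\dots,w_{j-1},W_{j-1},w_j).$$

Suppose that $b_1+\dots+b_{j-1}\le R/2$. For fixed $w_1,\dots,w_{j-1}$, the tuple $(W_1,\dots,W_{j-1})$ is determined by $(X,Y)$ and takes at most $2^{R/2}$ values for each value of $Y$. Hence
$$V=\mathbb E[X\,|\,Y,w_1,W_1,\dots,w_{j-1},W_{j-1}]$$
satisfies $\mathbb E\|X-V\|_2^2\ge\eta$. As $w_j$ is a fresh sample, $\mathbb E[X_j|Y_j]=V(w_j,\cdot)$, and so $\mathrm{Err}_{1/2}(X_j|Y_j)\ge\eta$.

On the other hand, $\mathrm{Err}_{2^h}(X_j|Y_j)=0$. By telescoping, we can choose $b_j$ with
$$\mathrm{Err}_{b_j/2}(X_j|Y_j)-\mathrm{Err}_{b_j}(X_j|Y_j)\ge\eta' .$$
We stop as soon as the sum of the $b_j$ exceeds $R/2$.

The point of this choice is that $W_j$ is itself hard to compress. If $W'$ is determined by $(W_j,Y_j)$, then $\mathbb E[X_j|Y_j,W_j]=W_j$ gives
$$\mathbb E\|X_j-W'\|_2^2=\mathrm{Err}_{b_j}(X_j|Y_j)+\mathbb E\|W_j-W'\|_2^2 .$$
Therefore $\mathrm{Err}_{b_j/2}(W_j|Y_j)\ge\eta'$.

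Put $c_j=\min(b_j,R)$, so that $\sum_jc_j>R/2$ and $\mathrm{Err}_{c_j/2}(W_j|Y_j)\ge\eta'$. By Jensen's inequality $\mathbb E\|W_j\|_4^4\le1$, and $W_j$ takes at most $2^{2^h}$ values for each value of $Y_j$. The induction hypothesis gives
$$\sum_{|m'|\le c_j}\Gamma_{m'}(W_j|Y_j)\ge\frac{c_j\,\eta'^2}{24\,(2(h+1)^2)^{k-1}},\tag{2.1}$$
where $m'$ runs over shapes for $\Omega_2\times\dots\times\Omega_k$.

**Stacking the slices.** For a power of two $c\le R$, let $I_c=\{j:c_j=c\}$. The stopping rule gives $(|I_c|-1)c\le R/2$, and hence $|I_c|\le R/c$. We claim that, for every $m'$,
$$\Gamma_{(R/c,\,m')}(X|Y)\ge\sum_{j\in I_c}\Gamma_{m'}(W_j|Y_j).\tag{2.2}$$

Take one random grid $z'$ of shape $m'$, independent of all the previous variables. For each $j\in I_c$, an optimal coupling for $\Gamma_{m'}(W_j|Y_j)$ specifies a law for the signs given $(W_j,Y_j,z')$. Draw $s^j$ from this law, using fresh randomness for each $j$.

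Condition on $Y$, on $z'$, on all the $w_i$, and on the $W_i$ and $s^i$ with $i<j$. The conditional law of $W_j$ is then its law given $Y_j$. Indeed, $z'$ and the later $w_i$ are independent of $(X,Y_j)$, and the earlier signs are generated from $(Y_j,z')$ and fresh randomness. It follows that $s^j$ is conditionally uniform. So $(s^j)_{j\in I_c}$ is uniform and independent of $(Y,(w_i)_i,z')$.

Using again that $\mathbb E[X_j|Y_j,W_j]=W_j$, we have
$$\mathbb E\sum_as^j_aX(w_j,z'_a)=\mathbb E\sum_as^j_aW_j(z'_a)=\Gamma_{m'}(W_j|Y_j).$$
Complete $(w_j)_{j\in I_c}$ to $R/c$ independent samples, and give independent signs to the added slices. This proves (2.2).

For $|m'|\le c$, the shapes $(R/c,m')$ are distinct and have at most $R$ points. Summing (2.2) over all such $(c,m')$ and applying (2.1) completes the induction. □

*Proof of Theorem 2.1.* Let $X$ be uniform on $\mathcal F$ and let $Y$ be constant. Any function is at distance less than $\gamma$ from at most one element of $\mathcal F$. Hence
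$$\mathrm{Err}_{R/2}(X|Y)\ge(1-2^{-R/2})\gamma^2\ge\gamma^2/2 .$$
Apply Lemma 2.2 with $h=r$, and note that at most $(r+1)^k$ shapes have $|m|\le R$. □

## 3 Metric entropy of polynomials bounded by sums of squares

In this section we prove Theorem 1.3. After a lemma on matrix-valued functions, we treat multilinear forms and then general polynomials. We write
$$Q=D\log(8n)\ge2 .$$

### Noise and positive matrix-valued functions

Let $P_u$ be the noise operator on $\{-1,1\}^R$ that resamples each coordinate with probability $1-e^{-u}$. Thus $P_us^U=e^{-u|U|}s^U$. Let $\mathcal C_t$ be the cone of finite sums $\sum_iG_iG_i^{\mathsf T}$, where the $G_i$ are real matrix-valued polynomials of degree at most $t$. Since $P_u$ is an average of translations, it preserves $\mathcal C_t$.

**Lemma 3.1** (compare [Exp26, Theorem 3.4])**.** *Let $\Lambda$ map $\{-1,1\}^R$ to the real positive semidefinite $\nu\times\nu$ matrices of trace at most $1$. Let $0<\eta\le1/2$ and $L=\lceil\log(2\nu/\eta)\rceil$. Then there is $S\in\mathcal C_{40L^2}$ with $\mathbb E\|P_1\Lambda-S\|_{S_1}\le\eta$.*

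*Proof.* Put $\tau=1/(2L)$, and call $w=\mathbb E\operatorname{Tr}\Lambda$ the mass of $\Lambda$. We claim that if $w\ge\eta/2$, then
$$P_{2\tau}\Lambda=S'+\Lambda'+\Delta,\tag{3.1}$$
where

- $S'\in\mathcal C_{40L^2}$;
- $0\preceq\Lambda'\preceq P_{2\tau}\Lambda$, and $\Lambda'$ has mass at most $w/4$;
- $\mathbb E\|\Delta\|_{S_1}\le2e^{-2L}w$.

This suffices. Apply (3.1) to $\Lambda$, then to $\Lambda'$, and so on. After at most $L$ rounds the remaining mass is at most $\eta/2$, and the errors add up to at most $\frac83e^{-2L}\le\eta/2$. The noise used is at most $2\tau L=1$, and further noise preserves the cone and both bounds.

To prove (3.1), let $\Lambda_u=P_u\Lambda$ and $\mathcal E(u)=\mathbb E\operatorname{Tr}\Lambda_u\log\Lambda_u$. We have $\mathcal E(0)\le0$, and Jensen's inequality gives $\mathcal E(\tau)\ge w\log(w/\nu)\ge-wL$.

For $u>0$, all the matrices $\Lambda_u(s)$ have the same range, and we take logarithms on that range. Let $\partial_aF(s)$ be half the difference between $F(s)$ and its value when $s_a$ is flipped. Then
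$$-\mathcal E'(u)=\sum_a\mathbb E\operatorname{Tr}(\partial_a\Lambda_u)(\partial_a\log\Lambda_u)\ge4\sum_a\mathbb E\|\partial_a\sqrt{\Lambda_u}\|_{\mathrm{HS}}^2 .$$
Here we used $\operatorname{Tr}(A-B)(\log A-\log B)\ge4\|\sqrt A-\sqrt B\|_{\mathrm{HS}}^2$. This follows from the scalar case by expanding both sides in eigenbases of $A$ and $B$. Hence there is $u\in(0,\tau]$ for which $F=\sqrt{\Lambda_u}$ satisfies
$$\sum_U\|\widehat F(U)\|_{\mathrm{HS}}^2=w,\qquad\sum_U|U|\,\|\widehat F(U)\|_{\mathrm{HS}}^2\le\frac{wL}{4\tau}.\tag{3.2}$$

Let $J\subseteq[R]$ contain each coordinate independently with probability $p=1-e^{-\tau}\in[\tau/2,\tau]$. Averaging over the coordinates in $J$ gives
$$P_\tau(FF^{\mathsf T})=\mathbb E_J\sum_{I\subseteq J}F_{J,I}F_{J,I}^{\mathsf T},\qquad F_{J,I}(s)=\sum_{U:\,U\cap J=I}\widehat F(U)s^U .$$

The terms with $|I|>L$ form the positive remainder. Since $\Pr[|U\cap J|>L]\le\tau|U|/L$, their mass is at most $w/4$ by (3.2).

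In the other terms we truncate $F_{J,I}$ at degree $40L^2$, which produces an element of $\mathcal C_{40L^2}$. For $|U|>40L^2$,
$$\Pr[|U\cap J|\le L]\le e^L\big(1-p(1-e^{-1})\big)^{|U|}\le e^{L-\tau|U|/4}\le e^{-4L}.$$
So the discarded parts have total squared norm at most $e^{-4L}w$. By Cauchy–Schwarz, the truncation costs at most $2e^{-2L}w$ in expected trace norm. Applying $P_{\tau-u}$ gives (3.1). □

### Multilinear forms

For $1\le k\le D$, let $\mathcal M_k$ be the set of $k$-linear forms $T$ on $(\{-1,1\}^n)^k$ with $1\pm T\in\Sigma_D$.

**Lemma 3.2.** *For every grid $(z_a)$ with $R$ points in $(\{-1,1\}^n)^k$,*
$$\mathbb E_s\sup_{T\in\mathcal M_k}\sum_as_aT(z_a)\le Q^{Ck}R^{3/4}.$$

*Proof.* Choose any $T_s\in\mathcal M_k$ for each $s\in\{-1,1\}^R$. Let $v(x)$ be the vector of the $\nu\le(kn+1)^D$ monomials of degree at most $D$. Then
$$1\pm T_s(x)=v(x)^{\mathsf T}\Lambda^\pm(s)\,v(x)$$
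for some $\Lambda^\pm(s)\succeq0$. Averaging over $x$ shows that $\operatorname{Tr}\Lambda^\pm(s)=1$.

Apply Lemma 3.1 with $\eta=(16\nu^2)^{-2}$, and put $q=80L^2\le Q^C$. We get
$$P_1\Lambda^\pm=S^\pm+\Delta^\pm,$$
where $S^\pm$ is positive semidefinite at every point and has degree at most $q$.

Every entry of $\Delta^\pm$ has $L_1$-norm at most $\eta$, and every entry of $P_1\Lambda^\pm$ is bounded by $1$. So the entries of $S^\pm$ have $L_1$-norm at most $2$, and by (1.2) they have $L_2$-norm at most $2e^q$. Interpolating between $L_1$ and $L_2$, we find
$$\|\Delta^\pm_{ij}\|_{q/(q-1)}\le\eta^{1-2/q}(3e^q)^{2/q}\le8\sqrt\eta=\frac1{2\nu^2}.\tag{3.3}$$

**A random input correlated with the grid.** Let $y^i\in\{-1,1\}^{m_i}$ be independent and uniform. Set
$$\xi_a=\prod_{i\in[k]}y^i_{a_i},\qquad x^i=\operatorname{sign}\Big(\sum_{j\in[m_i]}y^i_jz^i_j\Big)\in\{-1,1\}^n,$$
with ties broken by independent fair coins. By symmetry, $\mathbb E[y^i_jx^i]=\kappa_iz^i_j$, where $\kappa_i=\mathbb E|\sum_jy^i_j|/m_i$. By (1.2), $\kappa_i\ge1/(e\sqrt{m_i})$. Thus every $k$-linear form $T$ satisfies
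$$\mathbb E[\xi_aT(x)]=\kappa\,T(z_a),\qquad\kappa=\prod_i\kappa_i\ge e^{-k}R^{-1/2}.\tag{3.4}$$

**The truncated density.** For $|\beta|\le\beta_0:=\frac12q^{-1/2}(q^kR)^{-1/4}$, let
$$\mu_\beta(s,\xi)=\sum_{|U|\le q}\beta^{|U|}s^U\xi^U .$$
This is the part of degree at most $q$ of the probability density $\prod_a(1+\beta s_a\xi_a)$. Hence $\mathbb E_s\mu_\beta=1$, and $\mathbb E_s[\mu_\beta\,p]\ge0$ for every non-negative polynomial $p(s)$ of degree at most $q$.

Let $g=g(x)$ satisfy $|g|\le1$, and put $M_g(s)=\mathbb E_{x,\xi}[g\,\mu_\beta(s,\xi)]$. Denote independent copies by primes. For $j\le q$,
$$\sum_{|U|=j}(\mathbb E\,g\xi^U)^2\le\sum_{a_1,\dots,a_j}(\mathbb E\,g\xi_{a_1}\cdots\xi_{a_j})^2=\mathbb E\big[gg'\langle\xi,\xi'\rangle^j\big]\le\prod_i\mathbb E|\langle y^i,y'^i\rangle|^j\le(q^kR)^{j/2}.$$
By (1.2), the degree-$j$ part of $M_g$ has $L_q$-norm at most $q^{j/2}|\beta|^j(q^kR)^{j/4}\le2^{-j}$. Therefore
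$$\|M_g\|_q\le2.\tag{3.5}$$

**Conclusion.** Let $P_1$ act on the variable $s$, and define
$$\varphi(\beta)=\mathbb E_s\mathbb E_{x,\xi}\big[\mu_\beta(s,\xi)\,(P_1T)_s(x)\big].$$
This is a polynomial of degree at most $q$, and
$$1\pm\varphi(\beta)=\mathbb E\big[\mu_\beta\,v^{\mathsf T}S^\pm v\big]+\sum_{i,j}\mathbb E_s\big[\Delta^\pm_{ij}M_{v_iv_j}\big].$$
The first term is non-negative. The second is at least $-1$, by (3.3), (3.5) and Hölder's inequality. So $|\varphi|\le2$ on $[-\beta_0,\beta_0]$, and Bernstein's inequality gives $\varphi'(0)\le2q/\beta_0$.

On the other hand, (3.4) gives $\varphi'(0)=e^{-1}\kappa\,\mathbb E_s\sum_as_aT_s(z_a)$. We conclude that
$$\mathbb E_s\sum_as_aT_s(z_a)\le4e^{k+1}q^{3/2+k/4}R^{3/4}\le Q^{Ck}R^{3/4}.\qquad\square$$

**Proposition 3.3.** *For $0<\varepsilon\le1$ we have $H(\mathcal M_k,\varepsilon)\le Q^{Ck}\varepsilon^{-4}$.*

*Proof.* For $0<t\le2$, let $2^{h(t)}$ be the largest size of a $t/8$-separated subset of $\{T\in\mathcal M_k:\|T\|_2\le t\}$. A volume comparison gives $2^{h(t)}\le17^{n^k}$.

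Suppose that $h(t)\ge2$, and choose $R=2^r$ with $R\le h(t)<2R$. Then $r+1\le2Q$. Take $2^R$ of the separated forms and divide them by $3^{k/2}t$. By (1.2), they satisfy the hypotheses of Theorem 2.1 with $\gamma=3^{-k/2}/16$. That theorem and Lemma 3.2 give
$$Q^{-Ck}\,tR\le Q^{Ck}R^{3/4}.$$
Hence $h(t)\le Q^{Ck}t^{-4}$. This also holds when $h(t)<2$.

Now let $B\subseteq\mathcal M_k$ have diameter at most $t$, and let $T_0\in B$. By convexity and symmetry, $(B-T_0)/2$ consists of elements of $\mathcal M_k$ of norm at most $t$. So it is covered by $2^{h(t)}$ balls of radius $t/8$. This shows that
$$H(\mathcal M_k,t/2)\le H(\mathcal M_k,t)+h(t).$$
Since $H(\mathcal M_k,2)=0$, summing over dyadic $t$ finishes the proof. □

### General polynomials

**Proposition 3.4.** *For $0<\varepsilon\le1$ we have $H(\mathcal S(n,d,D),\varepsilon)\le Q^{Cd}\varepsilon^{-4}$.*

*Proof.* Extend $f\in\mathcal S(n,d,D)$ to $\mathbb R^n$ by its Fourier expansion. For $k\in[d]$ and $t\in[-1/k,1/k]^k$, let
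$$f_t(x^1,\dots,x^k)=f\Big(\sum_it_ix^i\Big).$$

Independently for each coordinate $u$, choose $(i,\omega)\in[k]\times\{-1,1\}$ with probability $(1/k+\omega t_i)/2$, and set $\tilde x(u)=\omega x^i(u)$. Then $f_t=\mathbb Ef(\tilde x)$. These substitutions preserve $\Sigma_D$, so $1\pm f_t\in\Sigma_D$.

Consider the $k$-linear form
$$T_k^f=\partial_{t_1}\cdots\partial_{t_k}f_t\big|_{t=0}=\sum_{u_1,\dots,u_k\text{ distinct}}\widehat f(\{u_1,\dots,u_k\})\prod_ix^i(u_i).$$
By Bernstein's inequality and the Hahn–Banach theorem, the functional $p\mapsto p'(0)$ on polynomials of degree at most $d$ is represented by a signed measure on $[-1/k,1/k]$ of total variation at most $dk$. Integrating $f_t$ against the $k$-fold product of this measure shows that $T^f_k\in d^{2d}\mathcal M_k$.

The map $f\mapsto T_k^f$ is linear, and $\|T^f_k\|_2$ is $\sqrt{k!}$ times the norm of the degree-$k$ part of $f$. It therefore suffices to cover each set $d^{2d}\mathcal M_k$, and the interval $[-1,1]$ of possible constant terms, by sets of diameter $\varepsilon/(d+1)$. Proposition 3.3 gives the bound. □

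*Proof of the upper bound in Theorem 1.3.* Put $A=d^2e^d$. Given $f\in\mathcal S(n,d,D)$, let $J$ be the set of $i$ with $\sqrt{\mathrm{Inf}_i(f)}>\varepsilon^2/(9A)$. By (1.3), $|J|\le n_0:=\lceil9A^2/\varepsilon^2\rceil$.

Let $f_J$ be the average of $f$ over the variables outside $J$. It belongs to a copy of $\mathcal S(n_0,d,D)$, and (1.3) gives
$$\|f-f_J\|_2^2\le\sum_{i\notin J}\mathrm{Inf}_i(f)\le\varepsilon^2/9 .$$
There are at most $(n+1)^{n_0}$ choices of $J$. For each of them, apply Proposition 3.4 with $n_0$ variables and diameter $\varepsilon/3$, noting that $\log(8n_0)\le Cd\log(4/\varepsilon)$. □

### Optimality of the exponent

The next statement completes the proof of Theorem 1.3. It uses the classical random-sign examples.

**Proposition 3.5.** *Fix $2\le d\le D$. For all sufficiently small $\varepsilon$ and all $n\ge\varepsilon^{-2}$, we have $H(\mathcal S(n,d,D),\varepsilon)=\Omega(\varepsilon^{-4})$. In the same range, the class of all polynomials of degree at most $d$ bounded by $1$ has entropy $\Omega_d(\varepsilon^{-2d})$.*

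*Proof.* For $s\in\{-1,1\}^{[m]^k}$, let $T_s$ be the $k$-linear form with coefficients $s$. A Hamming ball of radius $m^k/4$ has measure at most $e^{-m^k/8}$. So any set containing half of the sign patterns contains $\frac12e^{m^k/8}$ patterns whose forms are at pairwise distance at least $m^{k/2}$.

Take $k=d$. By Hoeffding's inequality and a union bound, half of the patterns satisfy $\|T_s\|_\infty\le2\sqrt{dm}\,m^{d/2}$. After dividing by this quantity, the distances are at least $1/(2\sqrt{dm})$. The choice $m=\lfloor1/(8d\varepsilon^2)\rfloor$ proves the second claim.

Take $k=2$. For half of the sign matrices, $B=s/(C\sqrt m)$ is a contraction. For $x,y\in\{-1,1\}^m$ we then have
$$1\pm\frac{x^{\mathsf T}By}m=\frac{\|x\pm By\|^2+y^{\mathsf T}(\mathrm{Id}-B^{\mathsf T}B)y}{2m}\in\Sigma_1 .$$
The selected forms $x^{\mathsf T}By/m$ are at distance at least $1/(C\sqrt m)$ from one another. Taking $m$ to be a small constant times $\varepsilon^{-2}$ proves the first claim. □

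## 4 Applications to learning

### Low-degree Kraus operators

We write an operator as $K=\sum_\alpha\widehat K(\alpha)\sigma_\alpha$, and set
$$\|K\|_2^2=\sum_\alpha|\widehat K(\alpha)|^2,\qquad\mathrm{Inf}_i(K)=\sum_{\alpha:\,\alpha_i\ne0}|\widehat K(\alpha)|^2 .$$
For $J\subseteq[n]$, the operator $K^J$ keeps only the terms supported in $J$.

Let $\mathcal K$ be the set of operators $K$ of degree at most $d$ such that $\mathrm{Id}-K^\dagger K=\sum_lB_l^\dagger B_l$ for some $B_l$ of degree at most $d$. Let $\mathcal K^J=\{K^J:K\in\mathcal K\}$.

**Lemma 4.1.** *Every $K\in\mathcal K$ satisfies $\sum_i\sqrt{\mathrm{Inf}_i(K)}\le A_d:=2d^2(3e)^d$. Moreover, for $0<\theta\le1$,*
$$H(\mathcal K^J,\theta)\le\theta^{-4}\big(d\log(|J|+8)\big)^{Cd}.$$

*Proof.* We pass to the hypercube through product states, as in [VZ23], and check that sums of squares survive. For $x\in\{-1,1\}^{[n]\times[3]}$, let
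$$\varrho_x=\bigotimes_{i\in[n]}\frac12\Big(\mathrm{Id}+\frac13\sum_{c=1}^3x_{i,c}\sigma_c\Big),\qquad f_K(x)=\operatorname{Tr}[K\varrho_x]=\sum_\alpha\frac{\widehat K(\alpha)}{3^{|\alpha|}}\prod_{i:\,\alpha_i\ne0}x_{i,\alpha_i}.$$
Distinct $\alpha$ give distinct monomials.

We claim that $\operatorname{Tr}[B^\dagger B\varrho_x]\in\Sigma_d$ whenever $\deg B\le d$. The state $\varrho_x$ is the average, over $c\in[3]^n$, of the pure states $\bigotimes_i\frac12(\mathrm{Id}+x_{i,c_i}\sigma_{c_i})$. Fix $c$, and let $\psi$ be the state vector obtained when all the signs are $1$. The vector for general $x$ is $V_x\psi$, where $V_x$ applies a fixed Pauli matrix anticommuting with $\sigma_{c_i}$ at each site with $x_{i,c_i}=-1$.

Conjugation by $V_x$ multiplies $\sigma_\alpha$ by a monomial in $x$ of degree at most $|\alpha|$. So the entries of the vector $V_x^\dagger BV_x\psi$ are polynomials of degree at most $d$. Its squared norm, which equals $\|BV_x\psi\|^2$, lies in $\Sigma_d$. Averaging over $c$ proves the claim.

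For $K\in\mathcal K$ and $|\omega|=1$,
$$2\,\mathrm{Id}-\omega K-\bar\omega K^\dagger=(\mathrm{Id}-\omega K)^\dagger(\mathrm{Id}-\omega K)+\sum_lB_l^\dagger B_l .\tag{4.1}$$
Taking $\omega\in\{\pm1,\pm i\}$ shows that $\Re f_K$ and $\Im f_K$ belong to $\mathcal S(3n,d,d)$.

The first assertion now follows from (1.3), because
$$\mathrm{Inf}_i(K)\le9^d\sum_{c=1}^3\big(\mathrm{Inf}_{i,c}(\Re f_K)+\mathrm{Inf}_{i,c}(\Im f_K)\big).$$

For the second, note that $f_{K^J}$ is the average of $f_K$ over the variables of the qubits outside $J$. So its real and imaginary parts lie in $\mathcal S(3|J|,d,d)$. Also, $\|K-K'\|_2\le3^d\|f_K-f_{K'}\|_2$ for all $K,K'$ of degree at most $d$. Apply Proposition 3.4 to both parts, with diameter $3^{-d}\theta/2$. □

### Learning low-degree quantum channels

We use two known results.

**Lemma 4.2** ([BY23, Lemma 8])**.** *If $\Phi$ is a channel, then $\widehat\Phi$ is a density matrix, related to the Choi state of $\Phi$ by a fixed unitary. So one query prepares one copy of $\widehat\Phi$.*

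**Lemma 4.3** (Classical shadows [HKP20])**.** *Let $O_1,\dots,O_M$ be Hermitian multi-qubit matrices of Hilbert–Schmidt norm at most $1$. By measuring $O(\theta^{-2}\log(2M))$ copies of a state $\rho$ in random Clifford bases, one can estimate all the numbers $\operatorname{Tr}[O_i\rho]$ to within $\theta$, with probability at least $9/10$.*

*Proof of Theorem 1.1.* By the spectral theorem, $\widehat\Phi=\sum_j\widehat K_j\widehat K_j^\dagger$ for pairwise orthogonal vectors $\widehat K_j$. Their squared norms $\lambda_j$ sum to $1$.

The operators $K_j$ with these Pauli coefficients are Kraus operators of $\Phi$, so $\sum_jK_j^\dagger K_j=\mathrm{Id}$. They have degree at most $d$, since $\widehat\Phi(\alpha,\alpha)=0$ for $|\alpha|>d$. Thus every $K_j$ belongs to $\mathcal K$.

Put $\theta=\varepsilon/51$. We first give a procedure that has error at most $17\theta$ with probability at least $4/5$.

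**Step 1. Find the influential qubits.** Let $\tau=\theta^4/A_d^2$. Measure $N_1=\lceil\tau^{-1}\log(10d/\tau)\rceil$ copies of $\widehat\Phi$ in the computational basis. Let $J$ be the union of the supports of the outcomes, so that $|J|\le dN_1$.

**Step 2. List the candidates.** Choose one point from each set of an optimal cover of $\mathcal K^J$ by sets of diameter at most $\theta$. Let $\mathcal N$ be the set of their coefficient vectors. For each subspace spanned by at most $\theta^{-2}$ elements of $\mathcal N$, take a $\theta$-net of the Hermitian matrices that are supported on this subspace and have Hilbert–Schmidt norm at most $1$. Each net can be chosen with at most $(3/\theta)^{\theta^{-4}}$ elements. Let $\mathcal L$ be the union of these nets. This step makes no queries.

**Step 3. Select a candidate.** For distinct $B,B'\in\mathcal L$, consider the observable $(B-B')/\|B-B'\|_{\mathrm{HS}}$. Using Lemma 4.3 on fresh copies, obtain for every such observable $O$ an estimate $e_O$ of $\operatorname{Tr}[O\widehat\Phi]$ with error at most $\theta$.

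**Output.** Return the map whose coefficient matrix $B\in\mathcal L$ minimizes the score $\max_O|\operatorname{Tr}[OB]-e_O|$.

**Correctness analysis.** An outcome in Step 1 has qubit $i$ in its support with probability $p_i=\sum_j\mathrm{Inf}_i(K_j)$, and $\sum_ip_i\le d$. By a union bound, with probability at least $9/10$ the set $J$ contains every $i$ with $p_i>\tau$. Assume that this happens and that the estimates of Step 3 are accurate.

By Lemma 4.1, every $j$ satisfies
$$\|K_j-K_j^J\|_2^2\le\sum_{i\notin J}\mathrm{Inf}_i(K_j)\le\sqrt\tau A_d=\theta^2 .$$
So each $\widehat K_j$ is within $2\theta$ of an element of $\mathcal N$. Choose such an element for each $j$ with $\lambda_j>\theta^2$. There are at most $\theta^{-2}$ of these indices. Let $\Pi$ be the orthogonal projection onto the span of the chosen elements.

Then $\|(\mathrm{Id}-\Pi)\widehat K_j\|\le2\theta$ for all $j$, including those with $\lambda_j\le\theta^2$. By orthogonality of the $\widehat K_j$,
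$$\|(\mathrm{Id}-\Pi)\widehat\Phi\|_{\mathrm{HS}}^2=\sum_j\lambda_j\|(\mathrm{Id}-\Pi)\widehat K_j\|^2\le4\theta^2 .$$
Hence $\|\widehat\Phi-\Pi\widehat\Phi\Pi\|_{\mathrm{HS}}\le4\theta$, and some $B^*\in\mathcal L$ is within $5\theta$ of $\widehat\Phi$.

The score of $B^*$ is at most $6\theta$, and so is the score of the output $B$. Testing against the observable of the pair $(B,B^*)$ gives $\|B-B^*\|_{\mathrm{HS}}\le12\theta$. Therefore $\|B-\widehat\Phi\|_{\mathrm{HS}}\le17\theta$.

Now repeat the procedure $O(\log(1/\delta))$ times, and return an output that is within $34\theta$ of more than half of the outputs. With probability at least $1-\delta$, more than half of the runs succeed. In that case such an output exists, and it has error at most $51\theta=\varepsilon$.

**Complexity analysis.** Step 1 makes at most $C^d\varepsilon^{-4}\log(4/\varepsilon)$ queries, so $\log(|J|+8)\le Cd\log(4/\varepsilon)$. By Lemma 4.1,
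$$\log|\mathcal L|\le\theta^{-2}\log(|\mathcal N|+1)+\theta^{-4}\log(3/\theta)\le\varepsilon^{-6}\big(d\log(4/\varepsilon)\big)^{Cd}.$$
Step 3 makes $O(\theta^{-2}\log(2|\mathcal L|))$ queries, which gives the first bound. The second follows from $u^l\le l!\,e^u$, applied with $u=\log(4/\varepsilon)$ and $l=\lceil Cd\rceil$. □

*Proof of Corollary 1.2.* The channel $\rho\mapsto U\rho U^\dagger$ has degree at most $2d$ and coefficient matrix $\widehat U\widehat U^\dagger$. Learn it to error $\varepsilon/2$, and let $uu^\dagger$ be a pure state nearest to the output. Then
$$\min_{|\omega|=1}\|u-\omega\widehat U\|^2=2-2|\langle u,\widehat U\rangle|\le\|uu^\dagger-\widehat U\widehat U^\dagger\|_{\mathrm{HS}}^2\le\varepsilon^2 .$$

For Kraus rank at most $r$, learn $\widehat\Phi$ to error $\varepsilon/\sqrt{8r}$ and take a nearest density matrix of rank at most $r$. Its difference from $\widehat\Phi$ has rank at most $2r$ and Hilbert–Schmidt norm at most $\varepsilon/\sqrt{2r}$. So its trace norm is at most $\varepsilon$. □

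### Learning quantum query algorithms

*Proof of Corollary 1.4.* The final state of a $d$-query algorithm is a unit vector whose coordinates are polynomials of degree at most $d$ [BBC+01]. So the acceptance probability $p$ satisfies $p,\,1-p\in\Sigma_d$, and hence $p\in\mathcal S(n,2d,2d)$. An amplitude $a$ satisfies $1-|a|^2\in\Sigma_d$. By the scalar case of (4.1), its real and imaginary parts lie in $\mathcal S(n,d,d)$.

It therefore suffices to learn an unknown $f\in\mathcal S(n,2d,2d)$. Let $\mathcal G$ be an $\varepsilon/4$-net inside this class, of the size given by Theorem 1.3. Draw $C\varepsilon^{-2}\log(2|\mathcal G|/\delta)$ samples, and return the $g\in\mathcal G$ with the smallest empirical mean of $(f-g)^2$.

These losses lie in $[0,4]$. By the multiplicative Chernoff bound and a union bound, the following hold with probability at least $1-\delta$:

- an element of $\mathcal G$ nearest to $f$ has empirical loss at most $\varepsilon^2/4$;
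- every $g\in\mathcal G$ with $\|f-g\|_2>\varepsilon$ has empirical loss greater than $\varepsilon^2/2$.

So the output is within $\varepsilon$ of $f$. □

**Remark 4.4.** We do not know whether the factor $(2d)^{O(d)}$ in Theorem 1.1 can be lowered to $2^{O(d)}$. Nor do we know whether the search in Steps 2 and 3 can be replaced by a computation whose time is polynomial in $n$ and in the number of queries.
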